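# Optimal Benchmarking of Observational Studies under Dependent Right-Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized controlled trial (RCT) can expose an invalid observational study (OS). For right-censored outcomes, Demirel et al. (2024) give an asymptotic test that needs exact nuisance functions, and censoring that is either conditionally independent or *global*, that is, shared by the two studies. We allow both kinds of censoring at once and build a test with finite-sample level that can be run without fitting any nuisance function. Although the survival curves are not identified, the test is consistent against every difference between them. Suppose the hazards are $\beta$-Hölder in $d$ covariates and the global mechanism has regularity $\gamma$ in the event time. With $n_0$ trial and $n_1\ge n_0$ observational patients, no test uniformly detects violations of smaller order than
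$$n_0^{-\frac{2\beta}{4\beta+d}}+(n_0n_1)^{-\frac{2\beta}{4\beta+3d}}+n_0^{-2\gamma}.$$
Our test attains this rate without knowing $\gamma$ whenever $\beta\le1$ or $n_1\ge n_0^{2d/(4\beta+d)}$, with a logarithmic loss at one critical value of $\gamma$.

## 1 INTRODUCTION

Health records and registries reach patients whom trials leave out, but causal conclusions from them rest on assumptions that those data cannot confirm. When an RCT and an OS overlap, the assumptions predict that comparable patients fare alike in both. Checking this prediction is useful only if false alarms are controlled and one knows how large a violation could go unnoticed. Censoring complicates both requirements, especially when patients drop out for reasons tied to their prognosis.

Hussain et al. (2023) cast the comparison as a conditional moment restriction. Demirel et al. (2024) extend it to right-censored outcomes. Their test is asymptotic and treats the nuisance functions as exact. Under global censoring their signal is biased for the treatment effect, and they give no guarantee of power against a difference in the true effects.

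Later kernel tests admit estimated nuisance functions. Escanciano (2026) treats general conditional moments. Sun and Dubey (2026) compare regression functions and obtain finite-sample calibration bounds. Martinussen et al. (2026) compare conditional survival curves under conditionally independent censoring. All three need the nuisance estimates to converge sufficiently fast, and none covers dependent censoring.

**Our Contributions** In Section 3.1 we introduce *mixed censoring*, which contains both mechanisms of Demirel et al. (2024). We show that an observable difference of hazards controls the unobservable difference of survival curves. In Section 3.2 we give a test with finite-sample level and bound its power. Selection, treatment assignment and study-specific censoring may be unknown and need no smoothness. In Section 3.3 we prove lower bounds, which hold even when the selection and propensity scores are known. Table 1 lists the mechanism behind each term.

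| Term | Source of difficulty in the lower bound |
|---|---|
| $n_0^{-2\beta/(4\beta+d)}$ | Sampling noise in the RCT, with no censoring |
| $(n_0n_1)^{-2\beta/(4\beta+3d)}$ | Unknown conditionally independent censoring |
| $n_0^{-2\gamma}$ | Unknown global censoring |

*Table 1: The three terms of the detection rate.*

## 2 NOTATION AND BACKGROUND

**Notation** The RCT ($S=0$) and the OS ($S=1$) supply independent i.i.d. samples of sizes $n_0\le n_1$. A patient has covariates $X\in[0,1]^d$, treatment $A\in\{0,1\}$, event time $Y$ and censoring time $C$. We see $X$, $A$, $\tilde Y=\min(Y,C)$ and $\Delta=\mathbf 1\{Y\le C\}$. The follow-up window is $[0,1)$.

Let $p_{s,a}(x)$ be the joint density of $(X,A)$ at $(x,a)$ in study $s$. Let $F_{s,a}(\cdot|x)$ be the law of $Y$ given $X=x,S=s,A=a$, with survival function $\bar F_{s,a}$. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the $L^2$ norm. The operator $\Pi_j$ averages a function of time over each dyadic interval of length $2^{-j}$, and $\Pi_\infty$ is the identity. Constants in $\lesssim$ depend only on $d$, the parameters $\beta,\gamma,L,\eta$ below, and the error probabilities $\alpha,\alpha'$.

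**Internal and External Validity** The null hypothesis is the one in Theorems 3 and 4 of Demirel et al. (2024).

**Assumption 1** (*Validity*). For each $a$, the potential outcomes satisfy $Y(a)\perp A\mid X,S$ and $Y(a)\perp S\mid X$. Also $Y=Y(A)$, and treatment and selection probabilities are positive.

It implies $F_{0,a}=F_{1,a}$, since both equal the law of $Y(a)$ given $X$. We measure a violation by
$$\rho^2=\sum_a\int\sup_{t<1}|\bar F_{1,a}(t|x)-\bar F_{0,a}(t|x)|^2dx .$$
We also use the gap between the two studies' effects on restricted mean survival,
$$\Gamma(x)=\int_0^1\{(\bar F_{1,1}-\bar F_{1,0})-(\bar F_{0,1}-\bar F_{0,0})\}(t|x)\,dt .$$
Both quantities refer to the uncensored outcome, and $\|\Gamma\|\le\sqrt2\rho$.

**Falsification with Exact Nuisance Functions** Under conditionally independent censoring, the signal of Demirel et al. (2024) for $\min(Y,1)$ has conditional mean $\Gamma(X)$. This needs the exact selection score, together with either the exact $\bar F$ or the exact censoring and propensity models. Their maximum moment restriction (MMR) statistic targets the square of $\sup_f|\mathbb E[\Gamma(X)f(X)]|$. Here $f$ ranges over the unit ball of the Hilbert space of a bounded, continuous, integrally strictly positive definite kernel. We call this supremum the MMR distance.

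## 3 FALSIFICATION UNDER MIXED CENSORING

### 3.1 From Observable Hazards to Survival Curves

Suppose patients leave both studies as their disease progresses, while each study also has its own closing date. In general this is neither conditionally independent nor global censoring. The next condition covers it.

**Assumption 2** (*Mixed censoring*). $C=\min(C^{\rm gl},C^{\rm in})$, where
$$C^{\rm gl}\perp S\mid Y,X,A,\qquad C^{\rm in}\perp(Y,C^{\rm gl})\mid X,A,S.$$

Setting $C^{\rm gl}=\infty$ gives conditionally independent censoring, and $C^{\rm in}=\infty$ gives global censoring. The cause of censoring need not be recorded. Suppressing the conditioning on $(x,a)$, put
$$K(t,y)=P(C^{\rm gl}\ge t\mid Y=y),\quad G_s(t)=P(C^{\rm in}\ge t\mid S=s),\quad r_s(t)=\int_{[t,\infty)}K(t,y)F_s(dy).$$

**Assumption 3** (*Bounded hazard*). For some $L\ge1$ and measurable $\lambda_{s,a}(t|x)\in[0,L]$, we have $K(t,t)F_s(dt)=r_s(t)\lambda_s(t)\,dt$ on $[0,1)$.

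A patient is at risk at $t$ with probability $R_s(t)=G_s(t)r_s(t)$, and has an observed event in $dt$ with probability $R_s(t)\lambda_s(t)dt$. Thus $\lambda_s$ is the observable, cause-specific hazard. Under validity $r_0=r_1$, and we take $\lambda_0=\lambda_1$. The following two conditions are used only for power.

**Assumption 4** (*Support*). For some $\eta>0$ and all $s,a,x$:

- $\eta\le p_{s,a}(x)\le1/\eta$, $G_s(1)\ge\eta$ and $F_s([1,\infty))\ge\eta$;
- $K(t,y)\ge\eta$ for $t\le y\le1$, and $K(t,y)=K(t,1)$ for $t\le1\le y$.

The last requirement is automatic if $Y\le1$.

**Assumption 5** (*Regularity of global censoring*). Let $\gamma\in[0,1/2]$ and $[\varphi]_\gamma=\sup_{j\ge0}2^{j\gamma}\|\varphi-\Pi_j\varphi\|$. For all $a,x$ and $t\le1$, the function $y\mapsto K(\min(t,y),y)$ has $[\cdot]_\gamma\le L$.

This seminorm is finite for $\gamma$-Hölder functions and for functions of bounded variation. Assumption 5 is vacuous when $\gamma=0$. It holds with $\gamma=1/2$ under conditionally independent censoring.

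Let $\rho_j^2=\sum_a\int\|\Pi_j(\lambda_{1,a}-\lambda_{0,a})(\cdot|x)\|^2dx$.

**Lemma 1.** *Under Assumptions 2–5, for every integer $\bar j\ge0$,*
$$\rho\lesssim\sum_{j=0}^{\bar j}2^{-j\gamma}\rho_j+2^{-\bar j\gamma}\rho_\infty .$$

In particular, equal observable hazards force equal survival curves, even though $K$ is unknown.

### 3.2 Falsification with Matched Sets

Let $\mathcal H(\beta,L)$ consist of the functions $f$ such that, for each $x_0$, some polynomial of degree less than $\beta$ is within $L\|x-x_0\|_\infty^\beta$ of $f(x)$ for all $x$. Let $q$ be the dimension of this space of polynomials, so $q=1$ when $\beta\le1$.

The test accepts a working hazard $\hat\lambda_a(t|x)\in[0,L]$ and working weights $\hat w_{s,a}(t,x)\in[0,1]$. These are treated as fixed; they may come from separate data. The choice $\hat\lambda=0$, $\hat w=1$ is allowed. Write $e_{s,a}=\lambda_{s,a}-\hat\lambda_a$.

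**The Signal** Divide $[0,1]^d$ into cubes of side $h$. A *stratum* $c=(a,Q)$ consists of an arm and a cube. In each stratum, use the order of the sample indices to form as many disjoint sets as possible, each with one RCT patient (labeled $0$) and $q$ OS patients (labeled $1,\dots,q$). Let $J_c$ be the number of sets.

Let $b(x)$ list the monomials of degree less than $\beta$, divided by $\sqrt q$, in the coordinates that rescale $Q$ to $[0,1]^d$. For a given set, let $B$ have rows $b(X_1)^\top,\dots,b(X_q)^\top$. Let $B_i$ be $B$ with row $i$ replaced by $b(X_0)^\top$. Put
$$v_0=-(\det B)^2,\qquad v_i=\det B\,\det B_i\quad(1\le i\le q).$$
Since $|b|\le1$, Hadamard's inequality and Cramer's rule give
$$|v_i|\le1,\qquad\sum_{i=0}^qv_i\,b(X_i)=0.\tag{1}$$
Let $s_i$ be the study of patient $i$, and let $\mathcal N_i$ put mass $\Delta_i$ at $\tilde Y_i$. The signal is the following vector-valued measure on $[0,1)$:
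$$\psi(dt)=b(X_0)\prod_{i=0}^q\big[\mathbf 1\{\tilde Y_i\ge t\}\hat w_{s_i,a}(t,X_i)\big]\sum_{i=0}^qv_i\{\mathcal N_i(dt)-\hat\lambda_a(t|X_i)dt\}.$$
For $q=1$, $\hat\lambda=0$ and $\hat w=1$, it records which member of a pair is seen to fail first, and when.

Given the strata of all patients, the signals are independent, and identically distributed within each stratum. By Fubini's theorem, their mean in stratum $c$ has density
$$D_c(t)=\mathbb E\Big[b(X_0)\prod_i(R_{s_i,a}\hat w_{s_i,a})(t,X_i)\sum_iv_i\,e_{s_i,a}(t|X_i)\Big].\tag{2}$$

**Lemma 2.** *Suppose Assumptions 1–3 hold, and arm $a$ satisfies at least one of:*

- *(Smooth error) $e_{0,a}(t|\cdot)\in\mathcal H(\beta,L)$ for all $t$.*
- *(Balance) $\hat w_{0,a}p_{0,a}G_{0,a}$ is, almost everywhere, a constant multiple of $\hat w_{1,a}p_{1,a}G_{1,a}$.*

*Then $\|D_c\|\le(q+1)Lh^\beta$ in every stratum of that arm.*

These conditions play the roles of the two branches of double robustness in Demirel et al. (2024). Exact inverse selection, propensity and censoring weights, if bounded, satisfy balance after rescaling. An exact hazard satisfies the first condition, now with no requirement on the selection score. So does a wrong hazard whose error lies in $\mathcal H(\beta,L)$, and that error need not shrink with the sample size.

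**The Statistic** Let $\mathcal D_i$ be the dyadic intervals of length $2^{-i}$. Define
$$\langle\psi,\psi'\rangle_j=\frac17\sum_{i\ge j}2^{-3(i-j)/4}\,2^i\sum_{I\in\mathcal D_i}\psi(I)^\top\psi'(I),$$
with norm $\|\cdot\|_j$. We identify a density with its measure. For $0\le j\le\bar j:=\lfloor2\log_2n_0\rfloor$, set
$$\delta_j=\max\Big\{\Big(\frac{2^j}{n_0^2}\Big)^{\frac{\beta}{4\beta+d}},\Big(\frac{2^j}{n_0^2n_1^{2q}}\Big)^{\frac{\beta}{4\beta+(2q+1)d}}\Big\},\quad h_j=\frac1{\lfloor\delta_j^{-1/\beta}\rfloor},\quad\alpha_j=\frac{\alpha}{4(1+\min(j,\bar j-j))^2}.$$

> **Algorithm 1** Testing validity under mixed censoring
>
> **Input:** both samples, $\alpha$, $\beta$, $L$, and the working models. Put $\bar L=4(q+1)^2L^2$.
>
> For $j=0,\dots,\bar j$:
> 1. Form the signals $\psi_{c,1},\dots,\psi_{c,J_c}$ with $h=h_j$. Let $\mathcal C=\{c:J_c\ge2\}$ and $J=\sum_{c\in\mathcal C}J_c$.
> 2. Compute $U_j=\sum_{c\in\mathcal C}(J_c-1)^{-1}\sum_{i\ne i'}\langle\psi_{c,i},\psi_{c,i'}\rangle_j$.
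> 3. Compute $T_j=\bar L\big\{Jh^{2\beta}+2\sqrt{(Jh^{2\beta}+2^j|\mathcal C|)/\alpha_j}\big\}$.
>
> Reject if $U_j>T_j$ for some $j$.

**Theorem 1** (Finite-sample level). *If the hypotheses of Lemma 2 hold for both arms, Algorithm 1 rejects with probability at most $\alpha$, for all sample sizes.*

To describe the power, define
$$\varepsilon_q=n_0^{-\frac{2\beta}{4\beta+d}}+(n_0n_1^q)^{-\frac{2\beta}{4\beta+(2q+1)d}}+n_0^{-2\gamma}.$$

**Theorem 2** (Power). *Suppose Assumptions 2–5 hold, and the weights lie in $[\eta,1]$ and are monotone in $t$.*

*(a) For fixed working models and any fixed law with $\rho>0$, the power tends to one as $n_0\to\infty$. This includes $\gamma=0$ and requires no smoothness.*

*(b) Suppose also that $e_{s,a}(t|\cdot)\in\mathcal H(\beta,L)$ for all $s,a,t$, and that $n_0\ge2q$. For each $\alpha'>0$ there is a constant $C_*$ such that the power is at least $1-\alpha'$ whenever $\rho\ge C_*\varepsilon_q$. If $\gamma=\beta/(4\beta+d)$, replace $\varepsilon_q$ by $\varepsilon_q(\log n_0)^{3/2}$.*

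*Proof Sketch.* The statistic $U_j$ detects $\rho_j$ of order $\alpha_j^{-1/4}\delta_j$. By Lemma 1, a large $\rho$ makes some $\rho_j$ that large. Complete proofs of all results are in Appendix A. ∎

### 3.3 The Price of Censoring

Fix $L\ge3$, $\eta\le1/4$ and $\alpha+\alpha'<1$. Let $\mathcal P$ contain the laws that satisfy Assumptions 2–5 with every $\lambda_{s,a}(t|\cdot)\in\mathcal H(\beta,L)$. Let $\mathcal P_0$ contain those that also satisfy Assumption 1. Write $\varepsilon_1$ for $\varepsilon_q$ with $q$ replaced by $1$.

**Theorem 3** (Lower bound). *There is $c_*>0$ such that, for all large $n_0$ and all $n_1\ge n_0$, every test of level $\alpha$ on $\mathcal P_0$ has power below $1-\alpha'$ at some law in $\mathcal P$ with $\|\Gamma\|\ge c_*\varepsilon_1$. This holds even if $X$ is known to be uniform and $A$ an independent fair coin in both studies.*

*If $\beta<d/4$, one may replace $\|\Gamma\|$ by $|\int\Gamma f|$ for any fixed continuous $f$ with $\int f\ne0$. The constants then also depend on $f$.*

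When $\gamma=0$, the bound does not tend to zero. Under unrestricted global censoring, Theorem 2(a) therefore cannot be made uniform by any test.

Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which some test has level $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha'$ throughout $\mathcal P\cap\{\rho\ge\varepsilon\}$.

**Corollary 1.** *Let $\gamma\ne\beta/(4\beta+d)$ and $n_0\to\infty$.*

*(a) If $\beta\le1$ or $n_1\ge n_0^{2d/(4\beta+d)}$, then $\varepsilon^*\asymp\varepsilon_1$, and Algorithm 1 with $\hat\lambda=0$, $\hat w=1$ attains this rate. The same holds with $\|\Gamma\|$ in place of $\rho$ and, if $\beta<d/4$, with the MMR distance.*

*(b) For all $\beta$ and $d$, we have $\varepsilon^*\asymp n_0^{-2\beta/(4\beta+d)}$ if and only if $\gamma>\beta/(4\beta+d)$ and $n_1\gtrsim n_0^{2d/(4\beta+d)}$.*

The hypothesis of (a) always holds if $\beta\ge d/4$ or $d\le4$. The rate in (b) is the classical one for testing an uncensored regression function against a known reference. The condition on $\gamma$ in (b) is met in every dimension once $\gamma\ge1/4$.

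## 4 RELATED WORK IN NONPARAMETRIC TESTING

Validity implies a conditional independence, which cannot be tested without restrictions (Shah and Peters, 2020). Canonne et al. (2018) and Neykov et al. (2021) obtain minimax results for uncensored data, the latter with rate $n^{-2/5}$ for discrete outcomes and one Lipschitz covariate. We borrow their sums of within-bin U-statistics, and the idea of low-order moment matching from Canonne et al. Bhattacharya and Valiant (2015) study unequal sample sizes in discrete closeness testing.

The comparison within pairs goes back to Gehan (1965), and Baba and Yoshida (2024) analyze a log-rank test after coarsened matching. Our determinant weights follow the randomized interpolation of Ermakov and Zolotukhin (1960). Dependent censoring destroys identification (Tsiatis, 1975), whereas a known copula restores it (Zheng and Klein, 1995). Lemma 1 is a quantitative statement of this kind for a mechanism that is shared but unknown.

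The random-sign lower bounds follow Ingster (1987), and combining resolutions follows Spokoiny (1996). Robins et al. (2009) perturb outcome and missingness models jointly. The exponent $2\gamma$ is related to rates for testing in weak norms (Tang and Yang, 2023). In our problem the censoring mechanism dictates that norm.

## 5 CONCLUSION

We gave a benchmarking test with finite-sample level under a combination of dependent and study-specific censoring, and found what each mechanism costs in power.

Two cases of the rate remain open. For $1<\beta<d/4$ and $n_1\ll n_0^{2d/(4\beta+d)}$, the middle terms of our bounds differ. At the critical $\gamma$, a logarithmic gap remains.

The test needs $\beta$ and $L$ as inputs. Its thresholds are conservative, and we have not evaluated it on data. It addresses the full validity hypothesis, not the weaker hypothesis of equal effects in Proposition 1 of Demirel et al. (2024).

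# Appendix

## A PROOFS

### A.1 Lemma 1

We have
$$\|\varphi-\Pi_j\varphi\|^2=2^{j-1}\sum_{I\in\mathcal D_j}\iint_{I^2}(\varphi(t)-\varphi(t'))^2\,dt\,dt'.$$
Hence $[\varphi\varphi']_\gamma\le\|\varphi\|_\infty[\varphi']_\gamma+\|\varphi'\|_\infty[\varphi]_\gamma$, and $[1/\varphi]_\gamma\le\eta^{-2}[\varphi]_\gamma$ if $\varphi\ge\eta$. Also $[\varphi]_\gamma$ is at most the total variation $\mathrm{TV}(\varphi)$, since $\gamma\le1/2$.

Fix $(a,x)$ and let $g=\lambda_1-\lambda_0$. Write $\varphi=\Pi_0\varphi+\sum_{j=1}^{\bar j}(\Pi_j-\Pi_{j-1})\varphi+(\varphi-\Pi_{\bar j}\varphi)$. Cauchy–Schwarz gives
$$\Big|\int\varphi g\Big|\lesssim(\|\varphi\|_\infty+[\varphi]_\gamma)\,\mathcal E,\qquad\mathcal E:=\sum_{j\le\bar j}2^{-j\gamma}\|\Pi_jg\|+2^{-\bar j\gamma}\|g\|.\tag{3}$$

By Assumptions 3 and 4, $F_s$ has a density on $[0,1)$. Divide this density and $r_s$ by $F_s([1,\infty))$, and call the results $\tilde f_s$ and $\tilde r_s$. Then
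$$\tilde f_s(y)=\frac{\tilde r_s(y)\lambda_s(y)}{K(y,y)},\qquad\tilde r_s(t)=K(t,1)+\int_t^1K(t,y)\tilde f_s(y)dy.$$
With $z=\tilde r_1-\tilde r_0$, it follows that
$$(\tilde f_1-\tilde f_0)(y)=\frac{\tilde r_1(y)g(y)+\lambda_0(y)z(y)}{K(y,y)}.$$

Let $u$ be either $K(t,\cdot)\mathbf 1_{[t,1)}$ or $\mathbf 1_{[t,1)}$. The function $\tilde r_1$ is nonincreasing and at most $1/\eta$. By Assumption 5 and the rules above, $u(y)\tilde r_1(y)/K(y,y)$ has bounded supremum and seminorm. So (3) yields
$$\Big|\int u\,(\tilde f_1-\tilde f_0)\Big|\lesssim\mathcal E+\int_t^1|z|.$$
For the first choice of $u$, the left side is $|z(t)|$. Gronwall's inequality gives $\sup|z|\lesssim\mathcal E$. The second choice then gives $\sup_t|\int_t^1(\tilde f_1-\tilde f_0)|\lesssim\mathcal E$. Since
$$\bar F_s(t)=\frac{1+\int_t^1\tilde f_s}{1+\int_0^1\tilde f_s},$$
we obtain $\sup_{t<1}|\bar F_1-\bar F_0|\lesssim\mathcal E$. Minkowski's inequality over $(a,x)$ finishes the proof. ∎

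### A.2 Lemma 2

Under validity, $e_{0,a}=e_{1,a}=:e$.

Suppose the error is smooth. On $Q$, the function $e(t|\cdot)$ is within $Lh^\beta$ of a polynomial of degree less than $\beta$. By (1), $|\sum_iv_ie(t|X_i)|\le(q+1)Lh^\beta$. The other factors in (2) have norm at most one.

Suppose instead that balance holds. Since $r_0=r_1$, both functions $p_{s,a}R_{s,a}\hat w_{s,a}$ are multiples of one function $\varrho$. Fix $t$. Let $\mathcal A_e(x_0,\dots,x_q)$ be the determinant with rows $(b(x_i)^\top,e(t|x_i))$, in the order $i=1,\dots,q,0$. Expanding along the last column gives $\sum_iv_ie(t|x_i)=-\det B\cdot\mathcal A_e$. The $l$th coordinate of $D_c(t)$ is therefore a multiple of
$$\int_{Q^{q+1}}b_l(x_0)\det B\cdot\mathcal A_e\prod_i\varrho(t,x_i)\,dx_i .$$
The measure is symmetric and $\mathcal A_e$ is alternating. We may thus replace $b_l(x_0)\det B$ by its antisymmetrization, which is $\mathcal A_{b_l}/(q+1)$. This determinant has a repeated column, so $D_c=0$. ∎

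### A.3 Theorem 1

The form $\langle\cdot,\cdot\rangle_j$ has a nonnegative integral kernel $\kappa$, namely that of the operator $\frac17\sum_{i\ge j}2^{-3(i-j)/4}\Pi_i$. Each $\Pi_i$ is a projection of rank $2^i$, and $\sum_{l\ge0}2^{-l/4}<7$. Therefore
$$0\preceq\kappa\preceq\mathrm{Id},\qquad\iint\kappa^2\le2^j.$$

The variation measure of a signal satisfies $|\psi|\le\sum_i(\mathcal N_i+L\,dt)$. For $f\ge0$ on $[0,1)$, we have $\mathbb E(\int f\,d\mathcal N_i)^2\le L\|f\|^2$. Hence $\mathbb E(\int f\,d|\psi|)^2\le\bar L\|f\|^2$. Applying this once, and then twice for independent signals, gives
$$\mathbb E\langle\psi,D_c\rangle_j^2\le\bar L\|\kappa D_c\|^2\le\bar L\|D_c\|_j^2,\qquad\mathbb E\langle\psi,\psi'\rangle_j^2\le\bar L^22^j.$$
The same calculation shows that the series defining $\langle\psi,\psi'\rangle_j$ converges absolutely almost surely.

Condition on all patients' strata. The contribution of $c\in\mathcal C$ is $J_c$ times a U-statistic of order two. By Hoeffding's variance formula, its variance is at most $4J_c\mathbb E\langle\psi,D_c\rangle_j^2+4\mathbb E\langle\psi,\psi'\rangle_j^2$. The conditional mean $\bar U$ and variance $V$ of $U_j$ thus satisfy
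$$\bar U=\sum_{c\in\mathcal C}J_c\|D_c\|_j^2,\qquad V\le4\bar L\bar U+4\bar L^22^j|\mathcal C|.\tag{4}$$
Validity has not been used so far.

Under the hypotheses, Lemma 2 gives $\bar U\le\bar LJh^{2\beta}$. Chebyshev's inequality then gives $P(U_j>T_j)\le\alpha_j$. If $\mathcal C$ is empty, $U_j=T_j=0$. Finally, $\sum_j\alpha_j\le\alpha\pi^2/12<\alpha$. ∎

### A.4 Theorem 2

On each cube, write $e_{s,a}(t|x)=b(x)^\top\theta_s(t)+e^\perp_{s,a}(t,x)$ by projection in $L^2(Q)$. Put $\omega(h)^2=\sum_{s,a}\iint(e^\perp_{s,a})^2$. For fixed bounded $e_{s,a}$, we have $\omega(h)\to0$ as $h\to0$, because continuous functions are dense in $L^2$. Under the hypothesis of (b), $\omega(h)\le2Lh^\beta$.

**Lemma A.1.** $\rho_j^2\lesssim h^d\sum_c\|D_c\|_j^2+\omega(h)^2$.

*Proof.* We first show that, for a matrix function $Z$ of bounded variation and $D\in L^2$,
$$\|\Pi_j(ZD)\|\lesssim(\sup|Z|+\mathrm{TV}(Z))\,\|D\|_j.\tag{5}$$
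Take $I=[t_0,t_1)\in\mathcal D_j$ and $t\in I$. The interval $[t_0,t)$ is a union of dyadic intervals, at most one from each level $i>j$. So $|\int_{t_0}^tD|\le\sum_{i>j}2^{-i/2}\|\Pi_iD\|$. Integration by parts gives
$$\Big|\int_IZD\Big|\le\sup|Z|\,\Big|\int_ID\Big|+\mathrm{TV}_I(Z)\sum_{i>j}2^{-i/2}\|\Pi_iD\|.$$
Taking the $\ell^2$ norm over $I$ and multiplying by $2^{j/2}$ yields
$$\|\Pi_j(ZD)\|\le\sup|Z|\,\|\Pi_jD\|+\mathrm{TV}(Z)\sum_{i>j}2^{-(i-j)/2}\|\Pi_iD\|.$$
Cauchy–Schwarz, with the exponent split as $1/2=1/8+3/8$, proves (5).

Now fix $c$. Let $\theta=\theta_1-\theta_0$ and $\omega_c^2=h^{-d}\sum_s\int_Q\int(e^\perp_{s,a})^2$. The rescaled covariates have densities in $[\eta^2,\eta^{-2}]$. By (1) and (2), $\|D_c-W\theta\|\lesssim\omega_c$, where
$$W(t)=\mathbb E\Big[(\det B)^2\,b(X_0)b(X_0)^\top\prod_i(R_{s_i,a}\hat w_{s_i,a})(t,X_i)\Big].$$
Each $R\hat w$ is at least $\eta^4$. For uniform covariates, $\mathbb E[bb^\top]$ is a fixed positive definite matrix and $\mathbb E(\det B)^2=q!\det\mathbb E[bb^\top]>0$. Hence the eigenvalues of $W(t)$ are bounded below.

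The product in $W$ has $2(q+1)$ monotone factors with values in $[0,1]$, so $\mathrm{TV}(W)\le2(q+1)$. Thus $W^{-1}$ has bounded supremum and variation. Applying (5) with $Z=W^{-1}$ gives $\|\Pi_j\theta\|\lesssim\|D_c\|_j+\omega_c$.

On $Q$ we have $\lambda_1-\lambda_0=b^\top\theta+e_1^\perp-e_0^\perp$. Apply $\Pi_j$, square, integrate, and sum over strata. ∎

**Lemma A.2.** *If $H\ge1$, $n_0\ge2q$ and $\rho_j\ge H\{\alpha_j^{-1/4}\delta_j+\omega(h_j)\}$, then $P(U_j\le T_j)\lesssim1/H$.*

*Proof.* We may assume $H$ is large. Put $h=h_j$, $M=h^{-d}$, $\nu_s=n_s/M$, and
$$\varpi=\nu_0\min(1,\nu_0)\min(1,\nu_1)^{2q},\qquad\Xi=\varpi M\delta_j^2 .$$
We have $h^\beta\le2^\beta\delta_j$ and $M\le\delta_j^{-d/\beta}$. The definition of $\delta_j$ therefore gives
$$\varpi M\max(1,\nu_0)\,\delta_j^4=M\nu_0^2\min(1,\nu_1)^{2q}\delta_j^4\ge2^j.\tag{6}$$
Also $\Xi\ge1$. For $\nu_0<1$ this follows from (6). Otherwise $\Xi=n_0\delta_j^2\ge1$.

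*Occupancy.* The counts $N_0,N_1$ of the two studies in a stratum are independent binomials with means of order $\nu_0,\nu_1$. For $1\le l\le2q$,
$$P(N_s\ge l)\asymp\min(1,\nu_s)^l.$$
The upper bound is a union bound. For the lower bound, split the sample into $l$ nearly equal blocks and require a hit in each.

Let $\tilde J_c=J_c\mathbf 1\{J_c\ge2\}$, so that $\tilde J_c\le N_0\mathbf 1\{N_0\ge2,N_1\ge2q\}$. Since $N_0\mathbf 1\{N_0\ge2\}\le\min\{N_0,N_0(N_0-1)\}$, we get $\mathbb E\tilde J_c\lesssim\varpi$. Also $P(J_c\ge2)\lesssim\varpi/\max(1,\nu_0)$. With (6), these give
$$\mathbb E[Jh^{2\beta}]\lesssim\Xi,\qquad\mathbb E[2^j|\mathcal C|]\lesssim\Xi^2.\tag{7}$$

Next we define $J'_c\le\tilde J_c$ with $\mathbb EJ'_c\gtrsim\varpi$ and $\operatorname{Var}J'_c\lesssim\varpi$.

- If $\nu_0<1$, take $J'_c=\tilde J_c$. Both bounds follow from the tail estimate and $N_0^2\mathbf 1\{N_0\ge2\}\le2N_0(N_0-1)$.
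- If $\nu_0\ge1$, then $\varpi=\nu_0$. Compute $J'_c$ as $\tilde J_c$, but from only the first $n_0$ OS patients. It is 2-Lipschitz in each of two independent counts with variance $O(\nu_0)$, so the Efron–Stein inequality bounds its variance. For bounded $\nu_0$, the tail estimate bounds its mean. For large $\nu_0$, both counts exceed $\eta\nu_0/2$ with probability at least $1/2$ by Chebyshev's inequality.

Multinomial vectors are negatively associated, as are independent unions of them. That is, nondecreasing functions of disjoint sets of coordinates have nonpositive covariance (Joag-Dev and Proschan, 1983). This applies to the $J'_c$.

*Conclusion.* Let $U'=\sum_cJ'_c\|D_c\|_j^2\le\bar U$. By Lemma A.1 and $\|D_c\|_j\le(q+1)L$,
$$\mathbb EU'\gtrsim\varpi M\rho_j^2\ge H^2\alpha_j^{-1/2}\Xi,\qquad\operatorname{Var}U'\lesssim\mathbb EU'.$$
Apply Chebyshev's inequality to $U'$ and Markov's inequality to (7). Outside an event of probability $O(1/H)$,
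$$\bar U\gtrsim H^2\alpha_j^{-1/2}\Xi,\qquad Jh^{2\beta}\le H\Xi,\qquad2^j|\mathcal C|\le H\Xi^2.$$
Then $T_j\lesssim H\alpha_j^{-1/2}\Xi$, so $T_j\le\bar U/2$ for large $H$. By (4), the conditional probability of $U_j\le T_j$ is at most $4V/\bar U^2\lesssim H^{-2}$. ∎

*Proof of (a).* If $\rho>0$, Lemma 1 shows that $\rho_\infty>0$. Hence $\rho_j>0$ for some fixed $j$. As $n_0\to\infty$, $\alpha_j$ is eventually constant, while $\delta_j$ and $\omega(h_j)$ tend to zero. Apply Lemma A.2 with $H\to\infty$.

*Proof of (b).* Here $\omega(h_j)\lesssim\delta_j$. By Lemma A.2, the power is at least $1-\alpha'$ unless $\rho_j\lesssim\alpha_j^{-1/4}\delta_j$ for all $j\le\bar j$. In that case Lemma 1 and $\rho_\infty\le\sqrt2L$ give
$$\rho\lesssim n_0^{-2\gamma}+\sum_{j\le\bar j}\sqrt{1+\min(j,\bar j-j)}\,\Big\{2^{j(u-\gamma)}n_0^{-2u}+2^{j(u'-\gamma)}(n_0n_1^q)^{-2u'}\Big\},$$
where $u=\beta/(4\beta+d)$ and $u'=\beta/(4\beta+(2q+1)d)$.

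The first part of the sum is $O(n_0^{-2u})$ if $\gamma>u$. It is $O(n_0^{-2\gamma})$ if $\gamma<u$, and $O(n_0^{-2u}\log^{3/2}n_0)$ if $\gamma=u$.

The second part is $O((n_0n_1^q)^{-2u'})$ if $\gamma>u'$. Otherwise it is $O(n_0^{-2\gamma}n_1^{-2qu'}\log^{3/2}n_0)=O(n_0^{-2\gamma})$. Taking $C_*$ large excludes this case. ∎

### A.5 Theorem 3

Throughout, $X$ is uniform, and $A$ is a fair coin independent of $X$ and the potential outcomes. Controls have $Y=1$ and no censoring, so we describe only treated patients. When $F_{0,1}=F_{1,1}$, Assumption 1 holds.

We construct mixtures over $\mathcal P_0$ and over $\mathcal P$ whose total variation distance is arbitrarily small when a constant $c_0$ is small and $n_0$ is large. A level-$\alpha$ test has average power at most $\alpha$ plus this distance. It therefore suffices that the second mixture has the required separation with probability tending to one. It also suffices to treat the largest term of $\varepsilon_1$.

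We use one standard calculation. Let $\sigma\in\{\pm1\}^M$ be uniform, and let the observed law of the OS be fixed. Suppose the likelihood ratios for one RCT patient under $\sigma$ and $\sigma'$ have null inner product $1+\vartheta\,\sigma^\top\sigma'$. Then the mixture satisfies
$$1+\chi^2=\mathbb E(1+\vartheta\,\sigma^\top\sigma')^{n_0}\le\cosh(n_0\vartheta)^M\le\exp(Mn_0^2\vartheta^2/2).\tag{8}$$

**Step 1: Global censoring.** Let $\varphi\ne0$ be Lipschitz on $[0,1]$, with $|\varphi|\le1$, $\varphi(0)=\varphi(1)=0$ and $\int\varphi=\int y\varphi=0$. Split $[1/2,1)$ into $M=2n_0^2$ equal intervals. Let $\Phi$ equal $\sigma_l$ times a rescaled copy of $\varphi$ on the $l$th interval, and zero outside $[1/2,1)$. Let $\zeta(y)$ be $1$ for $y<3/4$ and $-1$ otherwise. Define
$$K_*(y)=\{2+c_0M^{-\gamma}\zeta(y)\Phi(y)\}^{-1}.$$
In both studies, set $C=1/4$ with probability $1-K_*(Y)$, and $C=\infty$ otherwise. Give $Y$ the densities
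$$f_1=\frac1{4K_*},\qquad f_0=\frac{1+c_0\Phi}{4K_*}\qquad\text{on }[1/2,1).$$
Both integrate to $1/4$, because $\int\Phi=\int\zeta\Phi=\int\zeta\Phi^2=0$. Place the remaining mass at $1$.

Observed events have density $1/4$ on $[1/2,1)$ in the OS, and $(1+c_0\Phi)/4$ in the RCT. In both, a patient reaches time $1$ with probability $3/8$ and is censored with probability $1/2$. So the hazards are at most $4/3$ and are free of $x$.

The function $K_*-1/2$ has size $O(c_0M^{-\gamma})$ and Lipschitz constant $O(c_0M^{1-\gamma})$. The seminorms in Assumption 5 are therefore at most $1/2+O(c_0)$. These laws lie in $\mathcal P$, and $\Phi=0$ gives a null law with the same observed OS distribution.

Inequality (8) applies with $\vartheta=c_0^2\|\varphi\|^2/(16M)$ and gives $\chi^2\le e^{c_0^4}-1$. For every $\sigma$ and $x$,
$$\Gamma(x)=\int y(f_1-f_0)\,dy=-\frac{c_0^2M^{-\gamma}}4\int y\,\zeta\Phi^2dy=\frac{c_0^2\|\varphi\|^2}{64}M^{-\gamma}.$$
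This gives the term $n_0^{-2\gamma}$ in both versions of the theorem.

**Step 2: A family with conditionally independent censoring.** Let $\epsilon$ be the larger of the first two terms of $\varepsilon_1$. The first is larger exactly when $n_1\ge n_0^{2d/(4\beta+d)}$. Now put
$$h=1/\lceil\epsilon^{-1/\beta}\rceil,\qquad M=h^{-d},\qquad\delta=c_0h^\beta,\qquad\nu_s=n_s/M.$$
Let $\varphi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $0\le\varphi\le1$. Let $\varphi_Q$ be its rescaling to $Q$.

Each cube receives parameters $(p,u_0,u_1)$, independently across cubes, with $p\in[1/4,1]$. The priors below are bounded and do not depend on $c_0$ or the sample sizes. On $Q$, put $m_s=\delta u_s\varphi_Q$. In study $s$, let $Y=1$ with probability $(1+m_s(X))/2$, and otherwise let $Y$ be uniform on $[1/2,1)$. An RCT patient is independently censored at time $1/4$ with probability $1-p$. There is no other censoring. With $\tau=u_0-u_1$,
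$$\Gamma=-\delta\tau\varphi_Q/8\quad\text{on }Q.\tag{9}$$

The hazard vanishes before $1/2$ and then equals $(1-m_s)/\{1-(1-m_s)(t-1/2)\}$. This is smooth in $m_s\in[-1/2,1/2]$, uniformly in $t$, and is at most $2$ at $m_s=0$. After subtracting its value at $m_s=0$, its $x$-derivatives of order $i\le\lceil\beta\rceil$ are $O(c_0h^{\beta-i})$.

The Taylor polynomial of degree $\lceil\beta\rceil-1$ thus has error $O(c_0\|x-x_0\|_\infty^\beta)$. For distances below $h$ use the derivatives of order $\lceil\beta\rceil$, and for larger distances bound each term separately. Hence these laws lie in $\mathcal P$ for small $c_0$.

If $\beta\ge d/4$, then $\epsilon$ is the first term. Take $p=1$ and $u_1=0$. Let $u_0$ be zero under the null and a random sign under the alternative. Inequality (8) with $\vartheta=\delta^2h^d\|\varphi\|^2/2$ gives $\chi^2\le e^{c_0^4}-1$. By (9), $\|\Gamma\|=\delta\|\varphi\|/8$. This settles that case, and from now on $\beta<d/4$.

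**Step 3: Matching moments.** Fix an integer $k\ge3$. Let $p$ be uniform on $[1/4,3/4]$. Gram matrices of distinct monomials in $p$ are invertible, so there are polynomials $P_1,P_2$ in $p$ with
$$\mathbb EP_1=1,\quad\mathbb E[p^\ell P_1]=0\ \ (1\le\ell\le k),\qquad\mathbb E[pP_2]=0,\quad\mathbb E[p^2P_2]=-1.$$
Let $\mathcal V$ be spanned by the monomials $p^\ell u_0^{i_0}u_1^{i_1}$ with $i_0\le\ell$ that satisfy at least one of
$$\text{(i) }\ell\le k,\ i_0+i_1\le1;\qquad\text{(ii) }\ell\le1,\ i_1\le k;\qquad\text{(iii) }\ell+i_1\le3.$$

*Claim.* There are bounded priors $\pi_0,\pi_1$ with $p\in[1/4,3/4]$ that agree on $\mathcal V$, such that $\tau=0$ under $\pi_0$ and $\mathbb E_{\pi_1}\tau>0$.

Let $\mathcal Z=\{p\in[1/4,3/4],\ u_0=u_1\in[-1,1]\}$. An element of $\mathcal V$ that vanishes on $\mathcal Z$ is a combination of differences of listed monomials with the same $\ell$ and the same $i_0+i_1$. These differences are
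$$p\tau u_1^i\ \ (0\le i<k),\qquad p^\ell\tau\ \ (1\le\ell\le k),\qquad p^2\tau u_0.\tag{10}$$

Define a law $\xi$ as follows. Take $p$ uniform and an independent random sign $\sigma$. Put $\tau=P_1+\sigma P_2$, $u_1=\sigma\,\mathbb E[p^2\tau^2]$ and $u_0=u_1+\tau$. Then $\mathbb E_\xi\tau=1$. The first two families in (10) have mean zero by the choice of $P_1,P_2$. For the last,
$$\mathbb E[p^2\tau u_0]=\mathbb E[p^2\tau^2]\,(1+\mathbb E[p^2P_2])=0.$$

So integration against $\xi$ annihilates every element of $\mathcal V$ that vanishes on $\mathcal Z$. Since $\mathcal V$ is finite-dimensional, this functional is a finite linear combination of evaluations at points of $\mathcal Z$. Write that combination as $\xi^+-\xi^-$, with positive measures $\xi^\pm$. Because $1\in\mathcal V$, the measures $\xi^+$ and $\xi+\xi^-$ have equal mass. Normalizing them gives $\pi_0$ and $\pi_1$, which proves the claim.

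**Step 4: Distance between the mixtures.** Condition on all covariates and treatments, whose law is the same under both mixtures. The cubes are then independent. An outcome reduces by sufficiency to one of three marks: censored, event before $1$, or survival to $1$.

In the RCT the mark probabilities are $1-p$ and $p(1\mp\delta u_0\varphi_Q)/2$. In the OS they are $(1\mp\delta u_1\varphi_Q)/2$. For small $c_0$, all of these are at least $1/16$.

Consider a cube with $N_s$ treated patients from study $s$, and let $N=N_0+N_1$. The probability of a vector of marks is a combination of the terms
$$\delta^{i_0+i_1}p^\ell u_0^{i_0}u_1^{i_1},\qquad i_0\le\ell\le N_0,\quad i_1\le N_1,$$
with absolute coefficients summing to at most $2^N$. Suppose the priors agree on all such terms with $i_0+i_1<r$. Then the two probabilities differ by at most $C_1^N\delta^r$. Bounding squared Hellinger distance by $\chi^2$, over at most $3^N$ vectors, gives
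$$\mathrm H_Q^2\le C_2^N\delta^{2r}.\tag{11}$$
Here $C_1,C_2$ do not depend on $c_0$. If $\nu_s\le1$, then $P(N_s=i)\le\nu_s^i/i!$ implies, for fixed $l\ge0$,
$$\mathbb E[C_2^{N_s}\mathbf 1\{N_s\ge l\}]\lesssim\nu_s^l.\tag{12}$$
By subadditivity of squared Hellinger distance, the squared total variation distance between the full mixtures is at most $\sum_Q\mathbb E\,\mathrm H_Q^2$.

*Case $n_1<n_0^{2d/(4\beta+d)}$.* Here $M\ge(n_0n_1)^{2d/(4\beta+3d)}\ge n_1$, so $\nu_0\le\nu_1\le1$. Use $\pi_0$ and $\pi_1$. There are four possibilities for a cube.

- If $N_0\le1$, (ii) allows $r=k+1$.
- If $N_0\ge2$ and $N\le3$, (iii) gives $\mathrm H_Q=0$.
- If $2\le N_0\le k$ and $N\ge4$, (i) allows $r=2$.
- If $N_0>k$, take $r=0$.

Since $\nu_0^4\le\nu_0^3\nu_1\le\nu_0^2\nu_1^2$, inequalities (11) and (12) give
$$\sum_Q\mathbb E\,\mathrm H_Q^2\lesssim M\delta^4\nu_0^2\nu_1^2+M\delta^{2k+2}+M\nu_0^{k+1}.$$
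The first term equals $c_0^4n_0^2n_1^2h^{4\beta+3d}\le c_0^4$.

*Case $n_1\ge n_0^{2d/(4\beta+d)}$.* Here $M\ge n_0^{2d/(4\beta+d)}\ge n_0$. Take $p$ uniform and $u_1=0$. Let $u_0=0$ under the null and $u_0=P_1(p)$ under the alternative, so $\mathbb E\tau=1$. The OS marks carry no information and can be dropped. The priors agree when $i_0\le1$ and $i_0\le\ell\le k$. Hence
$$\sum_Q\mathbb E\,\mathrm H_Q^2\lesssim M\delta^4\nu_0^2+M\nu_0^{k+1},$$
and the first term equals $c_0^4n_0^2h^{4\beta+d}\le c_0^4$.

In both cases $\nu_0\le M^{-(d-4\beta)/(4d)}$ and $\delta\le M^{-\beta/d}$. Choose $k$, depending only on $\beta$ and $d$, so that the remaining terms tend to zero. Then choose $c_0$ small.

**Step 5: Separation.** For continuous $f$, we have $\sum_Q\int\varphi_Qf\to\int\varphi\int f$ as $h\to0$. By (9), under the alternative prior $\int\Gamma f$ has mean $-(\delta/8)\{\mathbb E\tau\int\varphi\int f+o(1)\}$ and variance $O(\delta^2/M)$. If $\int f\ne0$, then $|\int\Gamma f|$ exceeds a fixed positive multiple of $\epsilon$ with probability tending to one. Taking $f=1$ gives the same for $\|\Gamma\|$. ∎

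### A.6 Corollary 1

With $\hat\lambda=0$ and $\hat w=1$, Theorems 1–3 give $\varepsilon_1\lesssim\varepsilon^*\lesssim\varepsilon_q$. Since $\|\Gamma\|\le\sqrt2\rho$, the same bounds hold for separation in $\|\Gamma\|$. For any $q\ge1$, the ratio of the second term of $\varepsilon_q$ to the first is
$$\big(n_0^{2d/(4\beta+d)}/n_1\big)^{2q\beta/(4\beta+(2q+1)d)}.$$
Together with $q=1$ for $\beta\le1$, this proves (b), and (a) for $\rho$ and $\|\Gamma\|$.

The MMR distance is at most a constant times $\|\Gamma\|$, because its kernel $\mathsf k$ and the covariate densities are bounded. This gives its upper bound. For the lower bound, $f=\int\mathsf k(\cdot,x)dx$ is continuous and lies in the kernel's Hilbert space, and $\int f=\iint\mathsf k>0$. Apply the last part of Theorem 3 to this $f$. ∎
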